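\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\hH}{\hat{\mathcal{H}}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HK}{\mathsf{HK}}
\newcommand{\hs}{\hat{\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Order-Free Error Bounds for Ho--Kalman Realization\\ from a Single Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last step of the identification scheme of Sarkar, Rakhlin and Dahleh, in which a least squares estimate of the system Hankel matrix is padded with zeros and turned into a state space model by a singular value decomposition. That estimate is not a Hankel matrix, and we ask what this costs in the impulse response of the returned model. For an arbitrary estimate, realization at order $r$ can amplify the error by $\sqrt r$. We prove an inequality in which the order is replaced by the deviation of the matrix from Hankel structure. It shows that discrete time balanced truncation, with $m$ inputs and $p$ outputs, has $\Hc_2$ error at most $\sqrt{12\min(m,p)}\,\sigma_{r+1}$, where $\sigma_{r+1}$ is the first discarded Hankel singular value. This removes the order from Kung's 1978 bound $\sqrt{r+m+p}\,\sigma_{r+1}$. We then show that the estimate from a single trajectory has displacement rank $O(m+p)$, and derive finite time guarantees that assume no singular value gap. The overlap of the regression windows is essential. The scheme learns a delay of $n$ steps from $O(n\log n)$ overlapping windows, but it still fails with a constant times $n^2$ independent ones.
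\end{abstract}

\section{Introduction}
Subspace methods identify a linear time invariant (LTI) system in two stages. They first estimate the map from past inputs to future outputs, and then factor that estimate to obtain a state space model. This paper concerns the accuracy lost in the second stage. The system $M=(C,A,B)$ is
\begin{equation}\label{lti}
x_{t+1}=Ax_t+BU_t+\eta_{t+1},\qquad Y_t=Cx_t+w_t,
\end{equation}
with input $U_t\in\Rb^m$, output $Y_t\in\Rb^p$, noises $\eta_t,w_t$, and a hidden state of unknown dimension $n$.

\citet{srd} regress windows of $d$ future outputs on windows of $d$ past inputs. They pad the resulting matrix with zeros and apply a Ho--Kalman step to it. The regression does not impose Hankel structure, and their analysis uses only that the estimate is close to the system Hankel matrix in operator norm. It bounds the errors in $C,A,B$ in terms of singular value gaps and the smallest retained singular value. We ask whether the returned \emph{system} is as accurate as the matrix it was computed from. The operator norm error alone does not decide this.

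\begin{example}\label{delay}
Let $A$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let
\[
B=\sqrt n\,(0,\dots,0,1)^\top,\qquad C=n^{-1/2}(1,0,\dots,0).
\]
This is a delay of $n$ steps. All $n$ Hankel singular values equal $1$, so the problem is perfectly conditioned. Suppose that an error of size $\epsilon$ tilts the leading singular subspace in a random direction. The fitted state then loses a fraction of about $\epsilon^2$ of its energy at each step, and the impulse must survive $n$ steps to reach the output. An error of order $n^{-1/2}$ is therefore enough to destroy the model. Theorem~\ref{sep} makes this precise.
\end{example}

We show that this loss cannot occur for a Hankel matrix, and that regression along one trajectory preserves enough Hankel structure to prevent it as well.

\subsection{Related Work}
The realization step goes back to \citet{ho} and \citet{kung}. On an exact system Hankel matrix it is balanced truncation, whose $\Hc_\infty$ error is at most twice the sum of the discarded Hankel singular values \citep{alsaggaf}. Closest to our work is Kung's bound
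\begin{equation}\label{kungbound}
\|M-M_r\|_{\Hc_2}\le\sqrt{r+m+p}\;\sigma_{r+1}
\end{equation}
for the order $r$ model $M_r$. It is the a priori bound used for the eigensystem realization algorithm \citep{kramer}. \citet[Theorem 2.1]{pelling} state it in this form and correct a misprint that had spread through the literature. Other $\Hc_2$-type bounds, such as those of \citet{duff}, contain factors that depend on the realization. Optimal Hankel norm approximation \citep{glover} has $\Hc_2$ error at most $\sqrt{\min(m,p)}\,\sigma_{r+1}$, but it is a different construction and needs a Hankel matrix as input. We know of no earlier bound for balanced truncation by $\sigma_{r+1}$ times a function of $m$ and $p$ alone.

Finite sample analyses of the Ho--Kalman step \citep{oymak,srd,lee,djehiche} pass through the parameters $C,A,B$, and their bounds contain inverse powers of the smallest retained singular value. \citet{lee} also estimates the impulse response in $\Hc_2$ norm, at a rate that is better than ours when the order is far below the memory length and process noise is absent. The output of that estimator is an impulse response and not a model of prescribed order.

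Zero padding is known to force stability of the fitted model \citep{maciejowski}. Displacement rank was introduced by \citet{kailath}, and the low displacement rank of data matrices has been used to speed up subspace identification \citep{cho}. We use it to control accuracy.

\section{Mathematical Preliminaries}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $a\wedge b=\min(a,b)$. The letter $c$ denotes an absolute constant whose value may vary. For self-adjoint $Z$, the positive and negative parts are $Z_+,Z_-\succeq0$.

Sequences and blocks are indexed from $0$. On $\ell^2(\Rb^m)$ and on $\ell^2(\Rb^p)$, let $S$ be the forward shift. Let $E$ place a vector in block $0$, and put $E_k=S^kE$. Then
\[
S^\top S=I,\qquad SS^\top=I-EE^\top,\qquad \textstyle\sum_kE_kE_k^\top=I.
\]
A finite block matrix is identified with its extension by zeros.

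All systems are of finite order and Schur stable. The Markov parameters of $M$ are $h_k=CA^kB$, and $\|M\|_{\Hc_2}^2=\sum_{k\ge0}\|h_k\|_F^2$. The system Hankel matrix is $\Hc=[h_{i+j}]_{i,j\ge0}$. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\Hc_d$ is its leading $d\times d$ block submatrix.

\begin{definition}
The \emph{displacement} of a bounded operator $X:\ell^2(\Rb^m)\to\ell^2(\Rb^p)$ is $\nabla X=S^\top X-XS$. It vanishes exactly when $X$ is block Hankel.
\end{definition}

\begin{definition}\label{real}
Let $X$ have finite rank, with singular values $\hs_1\ge\hs_2\ge\cdots$. For $0\le r\le\rank X$, let $\Phi\Sigma\Psi^\top$ be a rank $r$ truncated singular value decomposition of $X$, with ties broken arbitrarily. The \emph{order $r$ realization} $\HK_r(X)$ is the system
\[
\hat C=E^\top\Phi\Sigma^{1/2},\qquad
\hat A=\Sigma^{-1/2}\Phi^\top S^\top\Phi\Sigma^{1/2},\qquad
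\hat B=\Sigma^{1/2}\Psi^\top E .
\]
Its Markov parameters are denoted $\hat h_k$.
\end{definition}

For a finite matrix this is Algorithm 3 of \citet{srd} with $r$ singular vectors retained. Indeed, the padding makes the Gram matrix inverted there equal to $\Sigma$. For $X=\Hc$ it is the balanced truncation $M_r$.

We will use the following bound, which comes from Zolotarev's rational approximation problem.

\begin{thm}[\citealp{bt}, Theorem 2.1 and Corollary 3.2]\label{zol}
Let $A_1,A_2$ be symmetric matrices with spectra in $[-1,-a]$ and $[a,1]$ respectively, where $0<a<1$. If $\rank(A_1W-WA_2)\le\mu$, then for every integer $j\ge1$
\[
\sigma_{\mu j+1}(W)\le4\exp\big(-\pi^2j/\log(4/a)\big)\,\|W\|.
\]
\end{thm}

We also use two facts about Gaussian variables \citep{vershynin}. The singular values of a standard Gaussian $k\times n$ matrix, $k\ge n$, lie within $\sqrt n+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. For a standard Gaussian vector $g$, the Hanson--Wright inequality gives $|g^\top Zg-\tr Z|\le c(\|Z\|_F\sqrt t+\|Z\|t)$ with probability at least $1-2e^{-t}$.

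\section{Contributions}
Let $\epsilon$ be the operator norm error of the matrix given to the realization step.
\begin{itemize}
\item We bound the realization error of any finite rank matrix by its first discarded singular value and its displacement (Theorem~\ref{master}). In particular, for every system and every $r$,
\[
\|M-M_r\|_{\Hc_2}\le\sqrt{12(m\wedge p)}\;\sigma_{r+1}.
\]
This is optimal up to the constant $\sqrt{12}$.

\item We show that the single trajectory estimate has displacement rank at most $2m+p+2$. As a result, at every order the unmodified realization step has $\Hc_2$ error at most
\[
c\sqrt{m+p}\,\big(\sigma_{r+1}+\epsilon+\sqrt{\sigma_1\epsilon}\big).
\]
A data dependent lowering of the order removes the term $\sqrt{\sigma_1\epsilon}$ at a logarithmic cost (Theorem~\ref{finite}).

\item We show that without such structure the error can be amplified by $\sqrt r$, and that this happens with high probability when the regression windows are independent (Theorem~\ref{sep}).
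\end{itemize}

\section{Problem Formulation and Discussion}
\subsection{Data Generation}
We observe one trajectory of Eq.~\eqref{lti} up to time $T+2d-1$. For $0\le l<T$, form the stacked windows
\[
u_l=(U_{l+d};U_{l+d-1};\dots;U_{l+1}),\qquad y_l=(Y_{l+d+1};Y_{l+d+2};\dots;Y_{l+2d}).
\]
When $V_T$ is invertible, the least squares estimate of \citet{srd} is
\begin{equation}\label{ols}
\hH_d=W_TV_T^{-1},\qquad W_T=\sum_{l=0}^{T-1}y_lu_l^\top,\qquad V_T=\sum_{l=0}^{T-1}u_lu_l^\top .
\end{equation}
Only Proposition~\ref{conc} and Theorem~\ref{sep} need a probabilistic model.

\begin{assumption}\label{gauss}
The vectors $U_t,\eta_t,w_t$ are independent standard Gaussians, and $x_0=0$. There are $\beta,R\ge1$ such that $\|C(zI-A)^{-1}B\|\le\beta$ and $\|C(zI-A)^{-1}\|\le\beta R$ whenever $|z|=1$.
\end{assumption}

\subsection{The Error Criterion}
We measure a model $\hat M$ by $\|M-\hat M\|_{\Hc_2}$. This is the root mean square difference of the noiseless outputs under white input, and it does not depend on state coordinates. Our benchmark is $\sigma_{r+1}+\epsilon$. The number $\sigma_{r+1}$ is the least Hankel norm error of an order $r$ model. The least $\Hc_2$ error can be smaller, and we do not claim to attain it.

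\section{Algorithmic Details}
Algorithm~\ref{alg} has three steps, which we treat in turn. The first and third are those of \citet{srd}. The second is needed only for the faster of our two rates.

\begin{algorithm}[h]
\caption{Identification with window length $d$ and order budget $r\le\rank\hH_d$}\label{alg}
\begin{algorithmic}[1]
\STATE Compute $\hH_d$ from Eq.~\eqref{ols}, and its singular values $\hs_i$.
\STATE Let $\hat r$ be the largest $s\in\{1,\dots,r\}$ with $\hs_{s+1}^2\le\frac{r}{r+1}\hs_s^2$, or $0$ if there is none.
\RETURN $\HK_{\hat r}(\hH_d)$
\end{algorithmic}
\end{algorithm}

\subsection{Structure of the Hankel Estimate}
\begin{prop}\label{disp}
For any data such that $V_T$ is invertible, $\rank\nabla\hH_d\le2m+p+2$.
\end{prop}
\begin{proof}
Consider the vectors $a\in\Rb^{md}$ that satisfy the following $2m+p+2$ linear conditions:
\begin{itemize}
\item the last block of $a$ is zero, so that $a'=Sa$ also lies in $\Rb^{md}$;
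\item $u_0^\top a'=0$ and $u_{T-1}^\top a=0$;
\item the first block of $V_Ta'$ and the last block of $W_Ta'$ are zero.
\end{itemize}
Put $s_l=u_l^\top a$. Since the windows overlap, $u_{l+1}^\top a'=s_l$. With sums over $0\le l\le T-2$,
\[
V_Ta=\sum u_ls_l,\quad V_Ta'=\sum u_{l+1}s_l,\quad W_Ta=\sum y_ls_l,\quad W_Ta'=\sum y_{l+1}s_l .
\]
Block $j+1$ of $u_{l+1}$ is block $j$ of $u_l$, and block $i$ of $y_{l+1}$ is block $i+1$ of $y_l$. With the third condition, this shows that $V_Ta'$ agrees with $SV_Ta$ in the first $d$ blocks, and that $W_Ta'=S^\top W_Ta$. For $b=V_Ta$ we get
\[
\hH_dSb=\hH_dV_Ta'=W_Ta'=S^\top W_Ta=S^\top\hH_db.
\]
So $\nabla\hH_d$ vanishes on a subspace of $\Rb^{md}$ of codimension at most $2m+p+2$. It also vanishes on every sequence whose first $d$ blocks are zero.
\end{proof}

For completeness we include a bound on the estimation error. Its proof, in Appendix~\ref{app:conc}, follows the Fourier approach to concentration used by \citet{lee} and \citet{djehiche}, and we claim no novelty for it.

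\begin{prop}\label{conc}
Let Assumption~\ref{gauss} hold, let $0<\delta<1$, and put $\ell=m+p+\log(d/\delta)$. If $T\ge cd\ell$, then with probability at least $1-\delta$ the matrix $V_T$ is invertible and
\[
\|\hH_d-\Hc\|\le\|\Hc_d-\Hc\|+c\beta R\sqrt{d\ell/T}.
\]
\end{prop}

\subsection{Order Selection}
For $s\ge1$ with $\hs_s>\hs_{s+1}$, put $\kappa_s=\hs_s^2/(\hs_s^2-\hs_{s+1}^2)$, and put $\kappa_0=1$. The order chosen by Algorithm~\ref{alg} satisfies
\begin{equation}\label{select}
\kappa_{\hat r}\le r+1,\qquad \hs_{\hat r+1}\le\sqrt e\,\hs_{r+1}.
\end{equation}
The first inequality holds by definition. For the second, multiply the inequalities $\hs_s^2<(1+1/r)\hs_{s+1}^2$ over $\hat r<s\le r$.

\subsection{System Recovery}
Our main inequality compares the impulse response of the realization with the first block column of the matrix.

\begin{thm}\label{master}
For every finite rank $X$ and every $0\le r\le\rank X$, the system $\HK_r(X)$ is Schur stable and
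\[
\sum_{k\ge0}\|E_k^\top XE-\hat h_k\|_F^2\le12\,p\,\hs_{r+1}^2+40\,\|X\|\,\|\nabla X\|_* .
\]
\end{thm}

We outline the argument here and give it in full in Appendix~\ref{app:master}. For Hankel $X$, the squared error is a sum of quadratic forms in $K-S^\top KS$, where $K=XX^\top$. Any part of $K$ supported on the retained subspace telescopes out of this sum. We may therefore flatten the large eigenvalues and replace $K$ by a bounded function $F=f(K)$. For a suitable $f$, the positive part of $F-S^\top FS$ has trace at most $3p\hs_{r+1}^2$, whatever the rank of $K$.

\begin{cor}\label{bt}
For every system $M$ and every $r\le\rank\Hc$,
\[
\|M-M_r\|_{\Hc_2}\le\sqrt{12(m\wedge p)}\;\sigma_{r+1}.
\]
More generally, if $X$ is the system Hankel matrix of another system, $\|X-\Hc\|\le\epsilon$ and $r\le\rank X$, then
\[
\|M-\HK_r(X)\|_{\Hc_2}\le\sqrt{m\wedge p}\,\big(\sqrt{12}\,\sigma_{r+1}+(1+\sqrt{12})\,\epsilon\big).
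\]
\end{cor}
\begin{proof}
Here $\nabla X=0$. Since $\hat A=\Sigma^{-1/2}\Phi^\top S^\top X\Psi\Sigma^{-1/2}$ and $S^\top X=XS$, the system $\HK_r(X^\top)$ is the transpose of $\HK_r(X)$. Applying Theorem~\ref{master} to both $X$ and $X^\top$ replaces $p$ by $m\wedge p$. The first block row and the first block column of $X-\Hc$ contain the same blocks, so their Frobenius norm is at most $\sqrt{m\wedge p}\,\epsilon$. Finally, $\hs_{r+1}\le\sigma_{r+1}+\epsilon$.
\end{proof}

The factor $\sqrt{m\wedge p}$ is needed for every $r$. Take $m\wedge p$ parallel delays of length $r+1$. All nonzero Hankel singular values equal $1$, and $\Phi$ may be chosen with $E^\top\Phi=0$. Then $M_r$ has zero output, and the error is $\sqrt{m\wedge p}\,\sigma_{r+1}$.

The second term of Theorem~\ref{master} is also needed. For $m=p=r$ and $X=E_1E^\top$, we have $\hs_{r+1}=0$, while the left side and $\|X\|\|\nabla X\|_*$ both equal $p$.

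We next allow an estimate that is not Hankel. The proof is in Appendix~\ref{app:pert}.

\begin{thm}\label{pert}
Let $X\in\Rb^{pd\times md}$ satisfy $\|X-\Hc\|\le\epsilon$ and $\rank\nabla X\le\nu$. For $0\le r\le\rank X$, put $\mathcal E_r=\|M-\HK_r(X)\|_{\Hc_2}$. Then
\begin{align}
\mathcal E_r&\le\sqrt m\,\epsilon+\sqrt{r+p}\,(\sigma_{r+1}+2\epsilon),\label{p1}\\
\mathcal E_r&\le\sqrt m\,\epsilon+\sqrt{12p}\,(\sigma_{r+1}+\epsilon)+\sqrt{80\,\nu\,\epsilon\,(\sigma_1+\epsilon)}.\label{p2}
\end{align}
If $r=0$ or $\hs_r>\hs_{r+1}$, then with $j=\lceil\pi^{-2}\log(16\kappa_r)\log(4d(d+1))\rceil$,
\begin{equation}\label{p3}
\mathcal E_r\le\sqrt m\,\epsilon+\Big(\sqrt p+\sqrt{p+(m+p+2\nu)j}\Big)(\sigma_{r+1}+2\epsilon).
\end{equation}
\end{thm}

Eq.~\eqref{p1} is a perturbed form of Kung's bound~\eqref{kungbound} and uses no structure. The other two bounds yield our guarantee for the least squares estimate.

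\begin{thm}\label{finite}
Suppose that $V_T$ is invertible, and let $\epsilon=\|\hH_d-\Hc\|$. For all $0\le r\le\rank\hH_d$,
\begin{align*}
\|M-\HK_r(\hH_d)\|_{\Hc_2}&\le c\sqrt{m+p}\,\big(\sigma_{r+1}+\epsilon+\sqrt{\sigma_1\epsilon}\big),\\
\|M-\HK_{\hat r}(\hH_d)\|_{\Hc_2}&\le c\sqrt{(m+p)\log(r+2)\log(d+1)}\;(\sigma_{r+1}+\epsilon).
\end{align*}
\end{thm}
\begin{proof}
By Proposition~\ref{disp} we may take $\nu=2m+p+2$. The first bound is then Eq.~\eqref{p2}. For the second, apply Eq.~\eqref{p3} at order $\hat r$. By Eq.~\eqref{select} and Weyl's inequality, $\kappa_{\hat r}\le r+1$ and $\sigma_{\hat r+1}\le\sqrt e\,(\sigma_{r+1}+\epsilon)+\epsilon$.
\end{proof}

The theorem is deterministic, so it also covers a data dependent window length such as the one in Algorithm 2 of \citet{srd}. For fixed $d$, Proposition~\ref{conc} supplies $\epsilon$.

For instance, suppose that $m=p$, that $\beta R=O(1)$, and that the impulse response has length at most $d$. Up to logarithms, Algorithm~\ref{alg} then has error $\sqrt m\,\sigma_{r+1}+\sqrt{m^2d/T}$ for all $r$ at once. The second term is the parametric rate for the $m^2d$ unknown entries of the impulse response.

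\subsection{Lower Bound for Independent Windows}
Suppose instead that we run $T$ independent trajectories and take the window $(u_0,y_0)$ from each. Let $\hH_d^{\rm ind}$ be the estimate~\eqref{ols} built from these $T$ windows.

\begin{thm}\label{sep}
There is an absolute constant $c_0$ with the following property. Let $M$ be the delay of Example~\ref{delay}, with data as in Assumption~\ref{gauss}, and let $d\ge9n$.
\begin{enumerate}
\item[(a)] If $T\ge c_0d\log(d/\delta)$, then with probability at least $1-\delta$,
\[
\|M-\HK_n(\hH_d)\|_{\Hc_2}\le c_0\big(\sqrt\theta\wedge\theta\sqrt{\log d}\big),\qquad\theta=\sqrt{d\log(d/\delta)/T}.
\]
\item[(b)] If $c_0d\le T\le nd/c_0$, then with probability at least $1-c_0e^{-d/c_0}$,
\[
\|\hH_d^{\rm ind}-\Hc\|\le8\sqrt{d/T}\qquad\text{and yet}\qquad\|M-\HK_n(\hH_d^{\rm ind})\|_{\Hc_2}\ge\tfrac12 .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:sep}. With $d=9n$, any fixed accuracy is reached from $O(n\log n)$ overlapping windows, while $9n^2/c_0$ independent windows are not enough. At that sample size $\epsilon=O(n^{-1/2})$ and $\sigma_{n+1}=0$, so the factor $\sqrt r$ in Eq.~\eqref{p1} is sharp. Part (b) is a limitation of this realization step and not of the data. By Corollary~\ref{bt}, a Hankel estimate of the same accuracy would not suffer from it.

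\section{Discussion}
Dependence between regression windows is usually treated as an obstacle in single trajectory identification. For the realization step it is an advantage, because it makes the least squares estimate nearly intertwine the two shifts. Two estimates with almost the same operator norm error can therefore give models of very different quality.

Some questions remain. The best constant in the first bound of Corollary~\ref{bt} lies between $1$ and $\sqrt{12}$, and we have not determined it. We also do not know whether the least squares estimate attains error $c\sqrt{m+p}\,(\sigma_{r+1}+\epsilon)$ at every order, with neither the logarithms nor the order selection of Theorem~\ref{finite}.

\appendix

\section{Preliminaries}
Fix $X$ and $r$ as in Definition~\ref{real}. Let $K=XX^\top$ and $P=\Phi\Phi^\top$. The projection $P$ commutes with $K$, and $\|(I-P)X\|=\hs_{r+1}$. Define maps from $\Rb^p$ to $\ell^2(\Rb^p)$ by
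\[
q_k=(PS)^kPE,\qquad e_k=E_k-q_k .
\]
Since $\Sigma\Psi^\top=\Phi^\top X$,
\begin{equation}\label{markov}
\hat h_k=E^\top P(S^\top P)^kXE=q_k^\top XE .
\end{equation}
Write $D=\nabla X$. Substituting $S^\top X=XS+D$ into $S^\top KS$ gives
\begin{equation}\label{stein}
K-S^\top KS=XEE^\top X^\top-\big(XSD^\top+DX^\top S\big).
\end{equation}

\begin{lem}\label{basic}
The matrix $\hat A$ is Schur stable, and
\[
\sum_kq_kq_k^\top\preceq I,\qquad\sum_ke_ke_k^\top\preceq4I,\qquad Pe_0=0,\qquad Pe_{k+1}=PSe_k .
\]
\end{lem}
\begin{proof}
Let $A_P=PSP$. The matrix $\hat A^\top$ is similar to the restriction of this contraction to the range of $P$. If $A_Pv=zv$ with $|z|=1$, then $\|PSv\|=\|Sv\|$. Hence $Sv=zv$, which forces $v=0$.

Next, $A_PA_P^\top\preceq PSS^\top P=P-q_0q_0^\top$. Thus $q_kq_k^\top\preceq A_P^k(P-A_PA_P^\top)(A_P^\top)^k$, and the sum over $k$ telescopes to at most $P$. The second bound follows from $e_ke_k^\top\preceq2E_kE_k^\top+2q_kq_k^\top$. Finally, $Pe_0=PE-q_0=0$ and $PSe_k=PE_{k+1}-q_{k+1}=Pe_{k+1}$.
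\end{proof}

The next lemma is an instance of a standard criterion for operator Lipschitz functions; see \citet{ap}.

\begin{lem}\label{lip}
Let $\psi(y)=y/(1+|y|)$. If $Y,Y'$ are bounded self-adjoint operators whose difference is of trace class, then $\|\psi(Y)-\psi(Y')\|_*\le\|Y-Y'\|_*$.
\end{lem}
\begin{proof}
The function $\psi'(y)=(1+|y|)^{-2}$ is continuous and even, is convex on $[0,\infty)$, equals $1$ at $0$, and vanishes at infinity. By P\'olya's criterion it is the characteristic function of a probability density $\varpi$. Therefore
\[
\psi(y)=\int\frac{e^{ity}-1}{it}\,\varpi(t)\,dt.
\]
Duhamel's formula gives $\|e^{itY}-e^{itY'}\|_*\le|t|\,\|Y-Y'\|_*$. Integrating proves the claim.
\end{proof}

\section{Realization Error: Proof of Theorem~\ref{master}}\label{app:master}
Define
\[
f(x)=x\quad(0\le x\le1),\qquad f(x)=2-1/x\quad(x\ge1).
\]

\begin{lem}\label{flat}
Let $K,J\succeq0$ be finite rank operators on $\ell^2(\Rb^p)$ with $S^\top KS\preceq K+J$, and let $F=f(K)$. There is an operator $N\succeq0$ such that
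\[
F-S^\top FS\preceq N,\qquad\tr N\le3p+4\tr J .
\]
\end{lem}
\begin{proof}
Let $Q=(I+K)^{-1}$ and $\tilde Q=(I+K+J)^{-1}$. We first show that
\begin{equation}\label{res}
\|Q-SQS^\top\|_*\le p+2\tr J .
\end{equation}
The operator $Q^{-1/2}S(S^\top Q^{-1}S)^{-1}S^\top Q^{-1/2}$ is an orthogonal projection, and $S^\top Q^{-1}S\preceq I+K+J$. Hence
\[
Q\succeq S(S^\top Q^{-1}S)^{-1}S^\top\succeq S\tilde QS^\top .
\]
Thus $Q-SQS^\top$ is the difference of the positive operators $Q-S\tilde QS^\top$ and $S(Q-\tilde Q)S^\top$. The second has trace $\tr(QJ\tilde Q)\le\tr J$. Moreover,
\[
Q-SQS^\top=EE^\top-(I-Q)+S(I-Q)S^\top
\]
has finite rank and trace $p$. So the first positive operator has trace at most $p+\tr J$, and Eq.~\eqref{res} follows.

Now let $g(y)=1+2\psi(1-2y)$. Direct substitution gives $g(1/(1+x))=f(x)$ for $x\ge0$, and $g(0)=2$. Therefore $g(Q)=F$ and $g(SQS^\top)=SFS^\top+2EE^\top$. Put
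\[
Z=F-SFS^\top-2EE^\top .
\]
By Lemma~\ref{lip} and Eq.~\eqref{res}, $\|Z\|_*\le4p+8\tr J$. Since $F$ has finite rank, $\tr Z=-2p$. Hence
\[
\tr Z_-=\tfrac12\big(\|Z\|_*-\tr Z\big)\le3p+4\tr J .
\]
Finally, $F-S^\top FS=-S^\top ZS\preceq S^\top Z_-S$, so we may take $N=S^\top Z_-S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{master}]
Stability is part of Lemma~\ref{basic}. Suppose first that $\hs_{r+1}\le1$. By Eq.~\eqref{stein}, the operator $XSD^\top+DX^\top S$ is self-adjoint. Let $J$ be its positive part. Then
\[
\tr J\le2\|X\|\|D\|_*,\qquad 0\preceq XEE^\top X^\top\preceq K-S^\top KS+J .
\]
In particular, Lemma~\ref{flat} applies. Let $F$ and $N$ be as there, and put $K'=K-F$.

The function $x-f(x)$ vanishes on $[0,1]$ and equals $(x-1)^2/x$ for $x\ge1$. On the range of $I-P$ we have $K\preceq I$. Hence $K'=PK'P\succeq0$. By Lemma~\ref{basic}, the numbers $a_k=\tr(e_k^\top K'e_k)\ge0$ satisfy
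\[
a_0=0,\qquad\tr(e_k^\top S^\top K'Se_k)=a_{k+1}.
\]
Using Eq.~\eqref{markov} and $K=K'+F$, we obtain
\begin{align*}
\|E_k^\top XE-\hat h_k\|_F^2&=\tr\big(e_k^\top XEE^\top X^\top e_k\big)\\
&\le\tr\big(e_k^\top(K-S^\top KS+J)e_k\big)\\
&\le a_k-a_{k+1}+\tr\big(e_k^\top(N+J)e_k\big).
\end{align*}
Every partial sum of $a_k-a_{k+1}$ from $k=0$ is nonpositive. Since $\sum_ke_ke_k^\top\preceq4I$,
\[
\sum_k\|E_k^\top XE-\hat h_k\|_F^2\le4\tr(N+J)\le12p+20\tr J\le12p+40\|X\|\|D\|_* .
\]
For general $X$, apply this to $X/\gamma$ with $\gamma>\hs_{r+1}$, and let $\gamma$ decrease to $\hs_{r+1}$.
\end{proof}

\section{Perturbation Results: Proof of Theorem~\ref{pert}}\label{app:pert}
Since $\nabla\Hc=0$, we have $\|\nabla X\|\le2\epsilon$, and so $\|\nabla X\|_*\le2\nu\epsilon$. Also
\[
\|X\|\le\sigma_1+\epsilon,\qquad\hs_{r+1}\le\sigma_{r+1}+\epsilon,\qquad\|(X-\Hc)E\|_F\le\sqrt m\,\epsilon .
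\]
Eq.~\eqref{p2} now follows from Theorem~\ref{master}.

For the other two bounds we follow what leaves the range of $P$ at each step. Define
\[
W=(I-P)SP,\qquad\lambda_0=(I-P)E,\qquad\lambda_{k+1}=Wq_k .
\]
Then $e_0=\lambda_0$ and $e_{k+1}=Se_k+\lambda_{k+1}$, so $e_k=\sum_{i\le k}S^{k-i}\lambda_i$.

\begin{lem}\label{leak}
We have $\sum_k\|q_k\|_F\le\sqrt p\,d(d+1)$. Moreover, every finite rank $\Gamma:\ell^2(\Rb^p)\to\ell^2(\Rb^m)$ satisfies $\|\sum_iS^i\Gamma\lambda_i\|_F\le\|\Gamma\|_F$.
\end{lem}
\begin{proof}
Let $v_0$ lie in the range of $P$, and put $v_i=(PS)^iv_0$. Then
\[
S^dv_0-v_d=\sum_{i=1}^dS^{d-i}Wv_{i-1},\qquad\|Wv_{i-1}\|^2=\|v_{i-1}\|^2-\|v_i\|^2 .
\]
The range of $P$ is supported in the first $d$ blocks, so $S^dv_0\perp v_d$. By Cauchy--Schwarz,
\[
\|v_0\|^2+\|v_d\|^2\le d\big(\|v_0\|^2-\|v_d\|^2\big).
\]
Thus $\|v_d\|\le\sqrt{(d-1)/(d+1)}\,\|v_0\|\le(1-\frac1{d+1})\|v_0\|$. The norms $\|q_k\|_F$ are nonincreasing and $\|q_0\|_F\le\sqrt p$. Summing in groups of $d$ gives the first claim.

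For $|z|=1$, the series $q(z)=\sum z^kq_k$ and $\lambda(z)=\sum z^k\lambda_k$ therefore converge, and
\[
q(z)+\lambda(z)=E+zSq(z).
\]
The two terms on each side have orthogonal ranges. Comparing norms shows that $\lambda(z)$ is an isometry. The generating function of the blocks of $\sum_iS^i\Gamma\lambda_i$ is $\Gamma(z)\lambda(z)$, where $\Gamma(z)=\sum z^kE_k^\top\Gamma$. Since $\|\Gamma(z)\lambda(z)\|_F\le\|\Gamma(z)\|_F$, Parseval's identity gives the second claim.
\end{proof}

\begin{lem}\label{split}
For every integer $s\ge0$,
\[
\mathcal E_r\le\sqrt m\,\epsilon+\Big(\sqrt{p+s}+\sqrt p\,d(d+1)\,\sigma_{s+1}(W)\Big)(\sigma_{r+1}+2\epsilon).
\]
\end{lem}
\begin{proof}
By Eq.~\eqref{markov},
\[
h_k-\hat h_k=e_k^\top\Hc E+q_k^\top(\Hc-X)E.
\]
By Lemma~\ref{basic}, the squared Frobenius norms of the last terms sum to at most $m\epsilon^2$. Since $\Hc^\top S=S^\top\Hc^\top$, we have $E^\top\Hc^\top e_k=\sum_{i\le k}E_{k-i}^\top\Hc^\top\lambda_i$. This is block $k$ of $\sum_iS^i\Hc^\top\lambda_i$. Hence
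\[
\mathcal E_r\le\sqrt m\,\epsilon+\Big\|\sum_iS^i\Hc^\top\lambda_i\Big\|_F .
\]
Put $\tau=\|\Hc^\top(I-P)\|$, so that $\tau\le\hs_{r+1}+\epsilon\le\sigma_{r+1}+2\epsilon$. Let $\Pi$ project onto the span of the range of $\lambda_0$ and the first $s\wedge\rank W$ left singular vectors of $W$. Then
\[
\Pi\preceq I-P,\qquad\rank\Pi\le p+s,\qquad(I-\Pi)\lambda_0=0,\qquad\|(I-\Pi)W\|\le\sigma_{s+1}(W).
\]
Split $\lambda_i=\Pi\lambda_i+(I-\Pi)\lambda_i$. By Lemma~\ref{leak}, the first parts contribute at most $\|\Hc^\top\Pi\|_F\le\tau\sqrt{p+s}$. The second parts map into the range of $I-P$. By the triangle inequality they contribute at most $\tau\,\sigma_{s+1}(W)\sum_k\|q_k\|_F$, and Lemma~\ref{leak} bounds this sum.
\end{proof}

Since $\rank W\le r$, taking $s=r$ proves Eq.~\eqref{p1}. This also gives Eq.~\eqref{p3} for $r=0$.

Now let $r\ge1$ and $\hs_r>\hs_{r+1}$. By Eq.~\eqref{stein}, $\rank(K-S^\top KS)\le m+2\nu$. Consequently
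\[
SK-KS=S(K-S^\top KS)-EE^\top KS
\]
has rank at most $\mu=m+p+2\nu$. Put $b=(\hs_r^2+\hs_{r+1}^2)/2$ and $Y=(K-bI)(K+bI)^{-1}$. Then
\[
SY-YS=2b\,(K+bI)^{-1}(SK-KS)(K+bI)^{-1}.
\]
Since $Y$ commutes with $P$, the operator $YW-WY=(I-P)(YS-SY)P$ has rank at most $\mu$.

Let $a=1/(4\kappa_r)$. The spectrum of $Y$ lies in $[a,1]$ on the range of $P$, and in $[-1,-a]$ on the range of $I-P$. The operator $W$ acts within the first $d+1$ blocks, a finite dimensional space that is invariant under $Y$ and $P$. Theorem~\ref{zol} and the choice of $j$ give
\[
\sigma_{\mu j+1}(W)\le4\exp\big(-\pi^2j/\log(16\kappa_r)\big)\le\frac1{d(d+1)} .
\]
Lemma~\ref{split} with $s=\mu j$ proves Eq.~\eqref{p3}. \qed

\section{Hankel Matrix Estimation: Proof of Proposition~\ref{conc}}\label{app:conc}
Let $T'=T+2d-1$. Put $\xi_t=(U_t;Y_t/(\beta R))$ for $1\le t\le T'$, and $\xi_t=0$ for all other integers $t$. By Assumption~\ref{gauss}, $(\xi_t)$ is the image of a standard Gaussian vector under a linear map of norm at most $2$. Let $\omega_l=(\xi_{l+1};\dots;\xi_{l+2d})$. Then
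\[
G:=\sum_{l=0}^{T-1}\omega_l\omega_l^\top=\sum_{l\in\mathbb Z}\omega_l\omega_l^\top-\Omega_-\Omega_-^\top-\Omega_+\Omega_+^\top,
\]
where $\Omega_-$ has the columns $\omega_l$ with $l<0$, and $\Omega_+$ has those with $l\ge T$.

We use the following discretization twice. By Bernstein's inequality, the supremum norm of a vector or matrix valued trigonometric polynomial of degree at most $2d$ is at most twice its maximum over $16d$ equispaced points. The norm of a vector or a Hermitian matrix on $\mathbb C^{m+p}$ is determined, within a factor $2$, by a $1/4$-net of at most $9^{2(m+p)}$ unit vectors $a$. The logarithm of the number of pairs $(z,a)$ is at most $c\ell$.

The sum over $\mathbb Z$ is block Toeplitz, with blocks $\gamma_k=\sum_t\xi_{t+k}\xi_t^\top$. Its deviation from its mean has norm at most
\[
\sup_{|z|=1}\Big\|\sum_{|k|<2d}z^k(\gamma_k-\Ex\gamma_k)\Big\|.
\]
For fixed $(z,a)$, the number $a^*(\sum_{|k|<2d}z^k\gamma_k)a$ is a Hermitian form in $(a^*\xi_t)_t$. Its matrix is a band matrix with operator norm at most $4d$ and Frobenius norm at most $\sqrt{4dT'}$. The Hanson--Wright inequality and a union bound show that the supremum is at most $c(\sqrt{dT'\ell}+d\ell)$ with probability at least $1-\delta/2$.

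Each $\Omega_\pm$ is block Hankel, and its nonzero entries come from an interval $\mathcal I$ of fewer than $2d$ times. Hence $\|\Omega_\pm\|\le\sup_{|z|=1}\|\sum_{t\in\mathcal I}z^t\xi_t\|$. For fixed $(z,a)$, the variable $a^*\sum_{t\in\mathcal I}z^t\xi_t$ is Gaussian with variance at most $8d$. So both $\|\Omega_\pm\|^2\le cd\ell$ with probability at least $1-\delta/2$. Also $\|\Ex\,\Omega_\pm\Omega_\pm^\top\|\le8d$.

For $T\ge cd\ell$ we conclude that $\|G-\Ex G\|\le\alpha T$, where $\alpha=c'\sqrt{d\ell/T}\le1/2$ and $c'$ is absolute. Up to permutations, $V_T$ and $W_T/(\beta R)$ are submatrices of $G$. We have $\Ex V_T=TI$ and $\Ex W_T=T\Hc_d$. Thus $V_T\succeq TI/2$, and
\[
\hH_d-\Hc_d=\big[(W_T-T\Hc_d)+\Hc_d(TI-V_T)\big]V_T^{-1}.
\]
Since $\|\Hc_d\|\le\beta$, the right side has norm at most $4\beta R\alpha$. \qed

\section{Independent Windows: Proof of Theorem~\ref{sep}}\label{app:sep}
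For the delay, $h_{n-1}=1$ and all other Markov parameters vanish. We may take $\beta=R=1$, and $\Hc_d=\Hc$. The matrix $\Hc$ reverses the first $n$ coordinates, so $\Pi=\Hc^2$ is the projection onto them.

\paragraph{Part (a).}
Proposition~\ref{conc} gives $\epsilon=\|\hH_d-\Hc\|\le c\theta\le1/4$ when $c_0$ is large. Then $\hs_n\ge3/4$ and $\hs_{n+1}\le1/4$, so $\kappa_n\le2$. Apply Eqs.~\eqref{p2} and~\eqref{p3} with $\nu=5$, $\sigma_1=1$ and $\sigma_{n+1}=0$.

\paragraph{Part (b).}
Let $X=\hH_d^{\rm ind}$, $N=X-\Hc$, $r=n$ and $\epsilon=8\sqrt{d/T}$. Take $c_0$ large enough that $\epsilon\le1/2000$. We will show that every vector in the range of $P$ loses energy when it is shifted and projected back.

\emph{The error matrix.} For $t>n$ we have $Y_t=U_{t-n}+\zeta_t$, where
\[
\zeta_t=w_t+n^{-1/2}\sum_{k=0}^{n-1}(\eta_{t-k})_{k+1}.
\]
Different times use different noise coordinates, so the $\zeta_t$ are independent $\mathcal N(0,2)$ variables. The first $n$ outputs in a window repeat entries of its regressor $u$, and the others repeat later inputs. Thus each window satisfies $y=\Hc_du+\Lambda g$, where $\Lambda=\operatorname{diag}(\sqrt2I_n,\sqrt3I_{d-n})$ and $g$ is a standard Gaussian vector independent of $u$.

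Condition on the regressors. Then $N=\Lambda\Gamma V_T^{-1/2}$ for a standard Gaussian $d\times d$ matrix $\Gamma$. Except with probability at most $4e^{-d/2}$, we have $TI/2\preceq V_T\preceq2TI$ and $\|\Gamma\|\le3\sqrt d$. On this event $\|N\|\le\epsilon$.

\emph{The retained subspace.} Put $L=(I-\Pi)N\Hc$ and $\Theta=I-\Pi-L$. Then $\|L\|\le\epsilon$, $\|\Theta\|\le2$, and
\[
\Theta XX^\top=(I-\Pi)N(I-\Pi)N^\top-LNX^\top .
\]
Since $\hs_n\ge1-\epsilon$,
\begin{equation}\label{graph}
\|\Theta P\|\le\frac{\epsilon^2(2+\epsilon)}{(1-\epsilon)^2}\le4\epsilon^2 .
\end{equation}
Let $v$ be a unit vector in the range of $P$, and put $x=\Pi v$. Then $v=x+Lx+\Theta v$, so $\|x\|\ge1/2$. The operator $\Theta$ is the identity on the kernel of $\Pi$, which contains $SLx$ and $S\Theta v$. Hence
\begin{equation}\label{shifted}
\Theta Sv=(I-\Pi)Sx+(SL-LS)x+S\Theta v .
\end{equation}
The first term is supported on coordinate $n$.

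\emph{The loss at each step.} For $n\le i<d$, let $b_i\in\Rb^n$ be row $i$ of $L$. Given the regressors, these rows are independent centered Gaussians with a common covariance, which is at least $I/T$ when $V_T\preceq2TI$. Let $S_n=\Pi S\Pi$. For $n<i<d$, coordinate $i$ of $(SL-LS)x$ is $(b_{i-1}-S_n^\top b_i)^\top x$.

Keep only the indices $i=n+1,n+3,\dots$. They give $k=\lfloor(d-n)/2\rfloor$ independent, identically distributed Gaussian rows with covariance at least $I/T$. Since $d\ge9n$, we have $k\ge4n$ and $k\ge d/3$. Except with probability at most $2e^{-k/32}$, the smallest singular value of this $k\times n$ matrix is at least
\[
\frac{\sqrt k}{4\sqrt T}\ge\frac{\epsilon}{56}.
\]
On both events, Eqs.~\eqref{graph} and~\eqref{shifted} give, for every unit $v$ in the range of $P$,
\[
\frac{\epsilon}{112}-4\epsilon^2\le\|\Theta Sv\|\le4\epsilon^2+2\|(I-P)Sv\| .
\]
It follows that $\|(I-P)Sv\|\ge\epsilon/500$, and so $\|PSP\|^2\le1-(\epsilon/500)^2$. By Eq.~\eqref{markov},
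\[
|\hat h_{n-1}|\le(1+\epsilon)\exp\Big(-\frac{(n-1)\epsilon^2}{2\cdot500^2}\Big).
\]
The hypothesis on $T$ forces $n\ge2$, and gives $(n-1)\epsilon^2\ge32nd/T\ge32c_0$. For large $c_0$ we get $|\hat h_{n-1}|\le1/2$. Since $h_{n-1}=1$, the $\Hc_2$ error is at least $1/2$. \qed

\end{document}
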